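# A short consistency proof for shape restricted regression with noisy measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pflug and Wets introduced a bandwidth-free likelihood estimate for shape restricted regression with errors in variables. We derive its strong consistency in the graph topology from the ordinary law of large numbers and one comparison, between the estimate and the unobserved noise-free sample. We also make explicit the identifiability condition on which their theorem rests, and show that it cannot be omitted.

**Keywords.** errors in variables, shape restrictions, graph topology, mixing distribution, strong consistency

**AMS classification.** 62G08, 62G20

## 1 Introduction

Let $U_1,U_2,\ldots$ be i.i.d. with an unknown distribution $\bar\mu$ on $[0,1]^m$, and let $\bar c$ be an unknown member of a given class $\mathcal C$ of Borel functions on this cube. The points $T_i=(U_i,\bar c(U_i))$ are hidden. One has to estimate $\bar c$ from

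$$Z_i=T_i+E_i,\qquad i=1,\ldots,\nu,$$

where the errors $E_i\in\mathbb R^{m+1}$ are i.i.d. and independent of the $U_i$. We write $\bar Q$ and $\bar P$ for the distributions of $T_i$ and $Z_i$, and $\bar Q^\nu$ and $P^\nu$ for the corresponding empirical measures.

Fix a translation invariant metric $d$ on $\mathbb R^{m+1}$ that induces the usual topology. The graph $\operatorname{gph}c$ is the closure of $\{(u,c(u)):u\in[0,1]^m\}$. The graph topology is given by $d(c_1,c_2)$, the Pompeiu-Hausdorff distance between $\operatorname{gph}c_1$ and $\operatorname{gph}c_2$.

**Assumptions.**

(i) The graphs of all $c\in\mathcal C$ lie in $B=[0,1]^m\times[-K,K]$.

(ii) These graphs form a closed, hence compact, family of compact subsets of $B$.

(iii) The errors have density $h_{\bar s}$ for an unknown $\bar s\in S=(0,s_{\max}]$, where
$$h_s(z)=\exp\big(-s\gamma[d(z,0)]+b(s)\big),\qquad s\in S,$$
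and $b(s)$ is the norming constant. The known function $\gamma$ is continuous and nondecreasing, $\gamma(0)=0$, and $\gamma(v+r)/\gamma(v)\to1$ as $v\to\infty$ for each real $r$.

(iv) The function $g(z)=\max_{t\in B}\gamma[d(z,t)]$ is $\bar P$-integrable.

These are the assumptions of Pflug and Wets [11], except that we need neither bounded variation of the candidates nor a Lipschitz condition on $\gamma$.

**Identifiability.** Let $\mathcal Q$ be the set of all probability measures on $B$, with the weak topology. For $Q\in\mathcal Q$ and $s\in S$ put

$$f_{Q,s}(z)=\int h_s(z-t)\,dQ(t).$$

This is a positive continuous density, and $f_{\bar Q,\bar s}$ is the density of $\bar P$. We claim that

$$f_{Q,s}\ \text{ determines }\ (Q,s).\tag{1}$$

Since $h_s$ is integrable, there are points $z_k$ such that $v_k=d(z_k,0)$ satisfies $\gamma(v_k)\to\infty$, and hence $v_k\to\infty$. With $R=\max_{t\in B}d(t,0)$ we have, for large $k$,

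$$s\gamma(v_k-R)\le b(s)-\log f_{Q,s}(z_k)\le s\gamma(v_k+R).$$

By (iii), $-\log f_{Q,s}(z_k)/\gamma(v_k)\to s$, so $s$ is determined. The Fourier transform of $h_s$ has no zero near the origin, so that of $Q$ is determined there. This gives all moments of $Q$, and they determine $Q$ because $B$ is compact. Thus (1) holds.

The distribution of the data therefore determines the set

$$\Gamma=\operatorname{supp}\bar Q\subseteq\operatorname{gph}\bar c.$$

We call $\bar c$ *identifiable* if no other candidate graph contains this set:

$$c\in\mathcal C,\quad\Gamma\subseteq\operatorname{gph}c\quad\Longrightarrow\quad\operatorname{gph}c=\operatorname{gph}\bar c.\tag{I}$$

For instance, (I) holds if the candidates are continuous and $\bar\mu$ has full support (Lemma 2). In general, (I) is equivalent to the assertion with which the proof in [11] concludes, that the limiting likelihood has $\bar c$ as its only maximizer (Lemma 1). In [11] this is treated as a consequence of the assumptions. It is not one, and without it the consistency statement is false (Section 3). We therefore state both what the assumptions give by themselves and what they give together with (I).

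**The generalized regression estimate.** For $\theta=(Q,s)$ in the compact metrizable space $\Theta=\mathcal Q\times[0,s_{\max}]$ let

$$\psi_\theta(z)=\log\int\exp\big(-s\gamma[d(z,t)]\big)\,dQ(t).$$

The integrand is positive and jointly continuous in $(s,z,t)$, and $B$ is compact. Hence $\psi_\theta(z)$ is continuous in $(\theta,z)$. Moreover

$$-s_{\max}\,g\le\psi_\theta\le0.\tag{2}$$

The formula $b(s)=-\log\int\exp(-s\gamma[d(z,0)])\,dz$ gives $b(0)=-\infty$, and by Fatou's lemma $b$ is upper semicontinuous on $[0,s_{\max}]$. The log-likelihood and its expectation are

$$\Psi^\nu(Q,s)=\int\psi_{Q,s}\,dP^\nu+b(s),\qquad\Psi(Q,s)=\int\psi_{Q,s}\,d\bar P+b(s).$$

A candidate is scored by the best placement of $\nu$ equal atoms on its graph:

$$\bar\Psi^\nu(c)=\sup\Big\{\Psi^\nu\Big(\frac1\nu\sum_{j=1}^\nu\delta_{t_j},\,s\Big):\ t_1,\ldots,t_\nu\in\operatorname{gph}c,\ s\in S\Big\}.\tag{3}$$

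This number is finite. By continuity it is unchanged if only points $t_j=(u_j,c(u_j))$ are allowed, so it is the criterion of [11]. The estimate is the set

$$\hat c^\nu=\operatorname{argmax}\{\bar\Psi^\nu(c):c\in\mathcal C\},$$

which is nonempty (Remark 1 in the Appendix). To include inexact maximization, call a sequence $c^\nu\in\mathcal C$ *admissible* if $\bar\Psi^\nu(c^\nu)\ge\bar\Psi^\nu(\bar c)-o(1)$. Every choice $c^\nu\in\hat c^\nu$ is admissible.

Some comments on earlier work are in order. The estimate was proposed as an alternative to deconvolution kernel methods [2], which require a bandwidth. The only proof of its consistency known to us is the one in [11]. That proof truncates the sample space, constructs brackets for each fixed $c$ and applies the Blum-DeHardt theorem. It then passes to the limit in the supremum (3), establishes equicontinuity of $\bar\Psi^\nu$ in $c$, and invokes convergence of argmax sets.

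General consistency proofs for mixtures are due to Kiefer and Wolfowitz [8] and Pfanzagl [10], and were streamlined by Chen [1]. In Chen's form they compare the estimate with $\bar Q$, or with a convex combination involving $\bar Q$. Such measures are in general not feasible in (3). Royset and Wets [13] treat varying feasible sets within a general theory based on epi-convergence.

Our proof takes no limit of the functions $\bar\Psi^\nu$, and it needs no truncation, finite covering or equicontinuity. The reason is that the hidden sample $T_1,\ldots,T_\nu$ is itself a feasible placement of the atoms. This forces the fitted atoms to have the limiting distribution $\bar Q$, whatever the class $\mathcal C$ may be.

The individual tools are classical. Treating the latent distribution as the parameter is the idea of [8], and the empirical distribution of the hidden variables is the usual benchmark in compound decision theory (see [6]). Step 1 below is Wald's device [14], in the two-sided form used by Jennrich [4]. Arguing along subsequences on a fixed sample path follows Jewell [5] (see also [7]). In the proof of (1), the tail argument is taken from [11], and the Fourier argument is standard for compact supports (see [9]). Reading the regression function off the support of $\bar Q$ appears in [3].

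**Theorem.** Under assumptions (i)–(iv), with probability one, every admissible sequence $(c^\nu)$ has the following properties.

(a) $d(t,\operatorname{gph}c^\nu)\to0$ for every $t\in\Gamma$. This part does not require (ii).

(b) If $\bar c$ is identifiable, then $d(c^\nu,\bar c)\to0$.

In particular, for identifiable $\bar c$ we have $\sup_{c\in\hat c^\nu}d(c,\bar c)\to0$ almost surely.

**Proof.**

*Step 1: the null set.* Take a countable base of nonempty open sets $O$ of $\Theta$. The functions $\inf_{\theta\in O}\psi_\theta$ and $\sup_{\theta\in O}\psi_\theta$ are semicontinuous, hence measurable, and they are integrable by (2) and (iv). Almost surely, the strong law of large numbers holds for all these functions of $Z_i$ and for all monomials in the coordinates of $T_i$. Fix such a sample path. The rest of the proof is deterministic.

The monomials give $\bar Q^\nu\to\bar Q$. Furthermore, along any subsequence,

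$$\theta^\nu\to\theta\quad\Longrightarrow\quad\int\psi_{\theta^\nu}\,dP^\nu\to\int\psi_\theta\,d\bar P.\tag{4}$$

Indeed, a basic set $O\ni\theta$ contains $\theta^\nu$ eventually. So all cluster values of $\int\psi_{\theta^\nu}\,dP^\nu$ lie between $\int\inf_{\eta\in O}\psi_\eta\,d\bar P$ and $\int\sup_{\eta\in O}\psi_\eta\,d\bar P$. As $O$ shrinks to $\theta$, both bounds tend to $\int\psi_\theta\,d\bar P$ by dominated convergence.

*Step 2: comparison with the hidden sample.* Let $(c^\nu)$ be admissible. Choose $(Q^\nu,s^\nu)$ attaining the supremum (3) for $c^\nu$ up to $1/\nu$. In particular, $Q^\nu$ is carried by $\operatorname{gph}c^\nu$. Since $T_1,\ldots,T_\nu\in\operatorname{gph}\bar c$,

$$\Psi^\nu(Q^\nu,s^\nu)\ \ge\ \bar\Psi^\nu(\bar c)-o(1)\ \ge\ \Psi^\nu(\bar Q^\nu,\bar s)-o(1).$$

Let $(Q,s)$ be a cluster point of $(Q^\nu,s^\nu)$. Applying (4) at both ends, and using the upper semicontinuity of $b$, we get

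$$\Psi(Q,s)\ge\Psi(\bar Q,\bar s).\tag{5}$$

The right side is finite, so $s>0$, and (5) reads $\int\log f_{Q,s}\,d\bar P\ge\int\log f_{\bar Q,\bar s}\,d\bar P$. By Gibbs' inequality the two continuous densities coincide, and (1) gives $(Q,s)=(\bar Q,\bar s)$. As $\Theta$ is compact, $(Q^\nu,s^\nu)\to(\bar Q,\bar s)$.

*Step 3: from measures to graphs.* An open ball $G$ centered at $t\in\Gamma$ satisfies $\liminf Q^\nu(G)\ge\bar Q(G)>0$, so it meets $\operatorname{gph}c^\nu$ for all large $\nu$. This is (a). Consequently, the graph of any cluster point of $(c^\nu)$ contains $\Gamma$, and under (I) it equals $\operatorname{gph}\bar c$. As $\mathcal C$ is compact, (b) follows. □

The proof uses a candidate only through the compact set $\operatorname{gph}c$. It thus applies unchanged to multivalued candidates, such as the monotone graphs of [11], provided the $T_i$ are i.i.d. points of $\operatorname{gph}\bar c$.

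## 2 Identifiability in sets of candidate regression functions

The proof of the theorem is complete. This section relates condition (I) to the identifiability asserted in [11] and treats some standard shapes.

Let $\mu_c$ be the image of a probability measure $\mu$ on $[0,1]^m$ under $u\mapsto(u,c(u))$. The limiting criterion of [11] is $\bar\Psi(c)=\sup_{\mu,\,s\in S}\Psi(\mu_c,s)$.

**Lemma 1.**

For $c\in\mathcal C$ the following are equivalent:

(α) $\Gamma\subseteq\operatorname{gph}c$;

(β) $c$ maximizes $\bar\Psi$ over $\mathcal C$;

(γ) almost surely, the constant sequence $c^\nu=c$ is admissible.

Thus (I) says exactly that the maximizer of $\bar\Psi$ is unique as a graph, and it is necessary for the convergence of all admissible sequences to $\bar c$.

**Proof.** By (2) and dominated convergence, $\Psi$ is continuous in $Q$ and upper semicontinuous on $\Theta$. The measures $\mu_c$ are dense in the compact set $\{Q:Q(\operatorname{gph}c)=1\}$; finitely supported $\mu$ already suffice. Hence

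$$\bar\Psi(c)=\max\{\Psi(Q,s):(Q,s)\in\Theta,\ Q(\operatorname{gph}c)=1\}.$$

We saw that (5) holds only for $(Q,s)=(\bar Q,\bar s)$. So $\bar\Psi(c)\le\Psi(\bar Q,\bar s)=\bar\Psi(\bar c)$, with equality if and only if $\bar Q(\operatorname{gph}c)=1$. This shows that (α) and (β) are equivalent.

Part (a) of the theorem shows that (γ) implies (α). Conversely, under (α) all $T_i$ lie in $\operatorname{gph}c$ almost surely, so $\bar\Psi^\nu(c)\ge\Psi^\nu(\bar Q^\nu,\bar s)\to\Psi(\bar Q,\bar s)$. Step 2 for the constant sequence $\bar c$, together with (4), gives $\limsup\bar\Psi^\nu(\bar c)\le\Psi(\bar Q,\bar s)$. Hence (γ) holds. □

**Lemma 2.**

If $c$ is continuous at $\bar\mu$-almost every point, then $\Gamma\subseteq\operatorname{gph}c$ if and only if $c=\bar c$ $\bar\mu$-almost everywhere. In particular, (I) holds if $\bar\mu$ has support $[0,1]^m$ and all candidates are continuous.

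**Proof.** The inclusion means that $(u,\bar c(u))\in\operatorname{gph}c$ for $\bar\mu$-almost all $u$. Above a continuity point $u$, the only point of $\operatorname{gph}c$ is $(u,c(u))$. For the last statement, continuous functions that agree on a dense set are equal. □

For almost everywhere continuous candidates, a failure of (I) therefore means that two different graphs generate the same data. No estimate can then be consistent for both.

Lemma 2 covers the Lipschitz classes of [11]. For monotone and convex functions, (I) may fail because of the boundary of the cube (Example 2). Part (a) of the theorem still gives convergence in the interior.

**Lemma 3.**

Assume (i), (iii) and (iv), and let $\bar\mu$ have support $[0,1]^m$. Suppose that all candidates are nondecreasing functions, or that all are convex functions. Then, almost surely, every admissible sequence satisfies $c^\nu(u)\to\bar c(u)$ at each continuity point $u\in(0,1)^m$ of $\bar c$.

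**Proof.** Fix $\varepsilon>0$. In the monotone case, consider the open set $\{(x,y):x<u,\ y>\bar c(u)-\varepsilon\}$, where $x<u$ is meant in every coordinate. It has positive $\bar Q$-measure, so by (a) it contains a point $(x,c^\nu(x))$ for each large $\nu$. Then $c^\nu(u)>\bar c(u)-\varepsilon$. The upper bound is symmetric.

In the convex case, $\bar c$ is continuous on $(0,1)^m$, so $(x,\bar c(x))\in\Gamma$ for each interior point $x$. By (a) there are $x^\nu\to x$ with $c^\nu(x^\nu)\to\bar c(x)$. Apply this to the vertices of a small simplex that has $u$ in its interior and on which $\bar c<\bar c(u)+\varepsilon$. By convexity, $c^\nu\le\bar c(u)+\varepsilon$ on a fixed ball around $u$ for large $\nu$. Now take $u^\nu\to u$ with $c^\nu(u^\nu)\to\bar c(u)$. Then

$$c^\nu(u)\ge2c^\nu(u^\nu)-c^\nu(2u^\nu-u)\ge\bar c(u)-\varepsilon-o(1).\qquad\square$$

## 3 Examples

Two examples show that (I) cannot be removed from part (b). In both, $m=K=1$, the metric is Euclidean and $\gamma(v)=v^2$. The class $\mathcal C$ consists of two functions of bounded variation, so all assumptions listed in [11] hold.

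**Example 1.** Let $\bar\mu$ be uniform on $[0,\tfrac12]$, and let $\mathcal C$ consist of $c_0=0$ and $c_1(u)=\max(u-\tfrac12,0)$. The data are the same whichever function is the true one, and the estimate cannot converge to both.

**Example 2.** Full support alone is not enough. Let $\bar\mu$ be uniform on $[0,1]$, and let $\mathcal C$ consist of $\bar c=0$ and the indicator function $c_1$ of $\{1\}$. Both are monotone and convex. Since $\operatorname{gph}c_1=\operatorname{gph}\bar c\cup\{(1,1)\}$, formula (3) gives $\bar\Psi^\nu(c_1)\ge\bar\Psi^\nu(\bar c)$ for every sample. So $c_1\in\hat c^\nu$ for all $\nu$, although $d(c_1,\bar c)=1$.

## Appendix

**Basic Facts.** Besides the scalar strong law, Fatou's lemma, dominated convergence and elementary properties of characteristic functions, the proof of the theorem uses three textbook facts.

1. The probability measures on a compact set $B\subset\mathbb R^{m+1}$ form a compact metrizable space under weak convergence. Since polynomials are dense in $C(B)$, such a measure is determined by its moments, and convergence of all moments implies weak convergence. If $Q^\nu\to Q$ and $G$ is open, then $\liminf Q^\nu(G)\ge Q(G)$.

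2. (Gibbs' inequality.) If $f_1,f_2$ are positive probability densities whose logarithms are integrable with respect to $f_1(z)\,dz$, then $\int f_1\log f_2\le\int f_1\log f_1$. Equality holds only if $f_1=f_2$ almost everywhere.

3. The nonempty compact subsets of $B$ form a compact space under the Pompeiu-Hausdorff distance (see Chapter 4 of [12]).

**Remark 1.** The estimate exists. By (ii), the tuples $(c,t_1,\ldots,t_\nu,s)$ with $c\in\mathcal C$, $t_j\in\operatorname{gph}c$ and $s\in[0,s_{\max}]$ form a compact set. On it, $\Psi^\nu(\frac1\nu\sum_j\delta_{t_j},s)$ is upper semicontinuous and so attains its maximum. At a maximum $s>0$, because $b(0)=-\infty$.

**Remark 2.** Assumption (iv) follows from (i) and (iii). By (iii) there is a constant $C$ with $\gamma(v+2R)\le2\gamma(v)+C$ for all $v\ge0$. Therefore

$$g(Z_1)\le\gamma[d(E_1,0)+2R]\le2\gamma[d(E_1,0)]+C.$$

The right side has finite expectation, since $\gamma[d(z,0)]\,h_{\bar s}(z)$ is bounded by a constant multiple of the density $h_{\bar s/2}(z)$.
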